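# Gauge Information in Minimal Generators of Markov Processes: How Much of a Mouse Never Shows in Its Tracks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a hidden Markov generator may hold information that even the full past and future do not reveal. This *gauge information* is known to be generally a small part of the minimal generators of binary Markov chains. We show that on large alphabets it can be nearly the whole. For every large $n$ there is a first-order Markov chain on at most $n$ symbols all of whose entropy-minimal exact generators carry $(1-o(1))\log n$ bits of gauge information. No such chain can exceed $\log n$. Another chain can be generated with $o(\log n)$ bits, yet every generator of it without gauge information needs $(1-o(1))\log n$ bits. Both come from one randomly constructed family, for which we determine the trade-off between memory and gauge information to leading order. It follows that the largest gap between one-shot exact common information and Wyner's common information on $n$ symbols is $(1-o(1))\log n$.

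## I. Introduction

Suppose a fox could study a mouse's entire trail, both the steps already taken and all those to come. What would it still not know about the mouse's present state of mind? A wasteful mouse can daydream, and no trail reveals that. But suppose the mouse holds the least memory that suffices to lay such trails. Must most of what it holds show up somewhere in the snow?

To make this precise, let the trail be a stationary process and the mouse a hidden Markov model (HMM) that generates it. The least possible state entropy is the generative complexity $C_g$ [3]. The part of the state entropy that remains after observing the whole output is the gauge information $\varphi$ [2]. The minimal predictor, the $\epsilon$-machine, has none. Ruebeck, James, Mahoney, and Crutchfield [1] found the minimal generators of all binary Markov chains. They observed that these typically have some gauge information, that it is generally a small share of $C_g$, and that it may be uncommon in other processes.

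We show that the observed smallness does not extend to first-order Markov chains on large alphabets. There, gauge information can make up all but a vanishing fraction of every minimal generator, while also approaching the ceiling set by the alphabet. Forbidding it can raise the cost of generation from a vanishing fraction of that ceiling to nearly all of it.

The results are asymptotic existence statements about exact generation of a single copy of a process. Complete proofs are in the Supplementary Materials.

## II. Models

Logarithms are base two unless marked. A *generator* of a process is a stationary, edge-emitting HMM with countably many states whose output has exactly the law of that process. Its state $\mathcal R$ between the symbols $X_{-1}$ and $X_0$ makes the past $X_{:0}$ and future $X_{0:}$ conditionally independent. The state entropy splits as [2]
$$H[\mathcal R]=\mathbf E+\chi+\zeta+\varphi .$$
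Here $\mathbf E=I[X_{:0}:X_{0:}]$ is the excess entropy, $\chi=I[\mathcal R:X_{:0}\mid X_{0:}]$ is the crypticity, $\zeta=I[\mathcal R:X_{0:}\mid X_{:0}]$ is the oracular information, and
$$\varphi=H[\mathcal R\mid X_{:0},X_{0:}] .$$

A generator is *minimal* if $H[\mathcal R]=C_g$, and *gauge-free* if $\varphi=0$. The $\epsilon$-machine is a gauge-free generator with state entropy $C_\mu$. For a first-order Markov chain on $n$ symbols, every minimal generator therefore obeys
$$\varphi\le C_g\le C_\mu\le\log n. \tag{1}$$

## III. Mediators

Fix a stationary first-order Markov chain on a finite alphabet. Write $(X,Y)=(X_{-1},X_0)$, with joint law $P$. Call a discrete random variable $R$ a *mediator* if $X$ and $Y$ are independent given $R$. The one-shot exact common information, or common entropy [4], and Wyner's common information [5] are the following minima over mediators:
$$G=\min H[R],\qquad J=\min I[R:X,Y].$$

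Every generator's state is a mediator. Conversely, alternating the channels $\Pr(R\mid X)$ and $\Pr(Y\mid R)$, as in Ref. [1], turns a mediator into a generator with state entropy $H[R]$ and with $\varphi\le H[R\mid X,Y]$. Hence $C_g=G$ for these chains, and minimal generators exist.

Lower bounds on $\varphi$ need more care, since distant symbols may reveal more about a state than the adjacent ones do. The following lemma handles this.

**Lemma 1.** *Let $0<\gamma<1$. Suppose every finite-entropy mediator satisfies*
$$\gamma H[R]+(1-\gamma)H[R\mid X,Y]\ge\kappa .$$
*Then every generator satisfies $\gamma H[\mathcal R]+(1-\gamma)\varphi\ge\kappa$.*

## IV. Earlier Examples

A minimal generator has $\varphi\le G-J$. So large gauge information requires a large gap between the two common informations. Such a gap does not by itself give a lower bound on $\varphi$, because the two minima may be attained by different mediators.

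Two known gaps are closest to ours. Harsha, Jain, McAllester, and Radhakrishnan [6] gave sources on $n$ symbols with bounded $J$ whose one-shot cost grows as $\log\log n$. Yu and Tan [7] computed the exact common information rate of doubly symmetric binary sources and found that it exceeds $J$. By their formula, products of such sources give gaps $G-J$ of about $0.09\log n$. Yu [8] has recently continued the study of this rate for Gaussian and discrete sources. Mediators that are functions of $(X,Y)$, the static counterpart of gauge-free generators, are discussed in Ref. [9].

We know of no earlier example in which $G-J$ approaches $\log n$, or in which gauge information is shown to dominate a minimal generator.

## V. Subspace Markov Chains

### A. Construction

Let $\ell$ be a large integer and let $c$ be an integer with $1\le c\le\ell-23\log\ell$. Choose a prime $p$ with $2^\ell<p<2^{\ell+1}$, and let $\mathbb F$ be the field with $p$ elements. Set
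$$N=\ell^2,\qquad D=8\ell^{19},\qquad d=2\ell ND=16\ell^{22},\qquad q=p^{d+c},\qquad n=q^N. \tag{2}$$
These choices give $p>d\,2^c$. We have not optimized the exponents. Throughout, $\ell$ exceeds an absolute constant, and all implied constants are absolute.

Group the $c\times d$ matrices $W$ with entries in $\{0,1\}$ by their integer Gram matrix $WW^{\mathsf T}$. Let $\mathcal W$ be a largest group, let $\Gamma$ be its Gram matrix, and put $m=|\mathcal W|$. Then $2^{cd}(d+1)^{-c^2}\le m\le2^{cd}$. Define $\gamma$ by $m=q^\gamma$, so that
$$\frac c\ell\bigl(1-O(1/\ell)\bigr)\le\gamma\le\frac c\ell. \tag{3}$$

The space $Z=\mathbb F^d\times\mathbb F^c$ has $q$ points. Each $W\in\mathcal W$ defines the subspace
$$K_W=\{(a,Wa):a\in\mathbb F^d\}\subset Z.$$
For a word $w=(W_1,\dots,W_j)\in\mathcal W^j$, put $K_w=K_{W_1}\times\dots\times K_{W_j}\subset Z^j$. We call the factors *blocks*.

Give each symbol $x\in\{1,\dots,n\}$ a *label* $L_x$, which is a list of $D$ vectors in $Z^N$. The labels are drawn independently and uniformly, and then fixed. For $w\in\mathcal W^N$, let $A_w$ be the set of symbols whose $D$ vectors all lie in $K_w$. The chain is defined by
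$$P(x,y)=\frac1{m^N}\sum_{w\in\mathcal W^N}\frac{\mathbf 1[x\in A_w]\,\mathbf 1[y\in A_w]}{|A_w|^2}. \tag{4}$$
This law is symmetric, so it defines a stationary reversible Markov chain. Symbols of probability zero are discarded.

### B. Bounds

**Theorem.** *For every sufficiently large $\ell$ and every $c$ as above, the labels can be chosen so that Eq. (4) defines a mixing Markov chain on at most $n$ symbols with these properties.*

*(a) It has a generator with $n^\gamma$ states.*

*(b) Its Wyner common information satisfies $J\le\ell^{-2}\log n$.*

*(c) Every generator satisfies*
$$\gamma H[\mathcal R]+(1-\gamma)\,\varphi\ \ge\ \bigl(\gamma-6\ell^{-2}\bigr)\log n. \tag{5}$$

Parts (a) and (b) come from using $w$ itself as the mediator. The content is in part (c).

A mediator value $\rho$ of probability $\pi_\rho$, with conditional laws $u_\rho$ and $v_\rho$, must obey
$$\pi_\rho\, u_\rho(x)\,v_\rho(y)\le P(x,y) \tag{6}$$
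at every pair, however atypical. This is the constraint behind Yu and Tan's "type overflow" [7]. We arrange that each $K_W$ has a point lying in no other member of the family. If the labels of $x$ and $y$ together span a vector with such points in many blocks, few words $w$ contribute to Eq. (4). Then $P(x,y)$ is small, and so is the probability of any state that covers this pair. These private points come from the strict convexity of a sphere, as in Behrend's construction [10] and the induced matchings of Alon, Moitra, and Sudakov [11].

A state could try to avoid those pairs. We show that a state spread over many symbols can do so only by making the spans of the two labels collide far more often than they do under $P$. Exact generation fixes the average collision rate, so such states have negligible total probability. Testing product distributions against both rare and overcounted inputs is familiar from communication complexity; see, for example, Ref. [12].

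### C. Minimal Generators

**Corollary 1.** *Each chain of the Theorem has the following properties.*

*(i) $C_g=(1-O(1/\ell))\,\gamma\log n$, and every minimal generator has $\varphi\ge(1-O(1/\ell))\,C_g$.*

*(ii) For $0\le\beta\le1$, the infimum of $H[\mathcal R]$ over generators with $\varphi\le1+\beta\gamma\log n$ is*
$$\bigl(1-\beta+\beta\gamma+O(1/\ell)\bigr)\log n.$$
*In particular, every gauge-free generator has $H[\mathcal R]\ge(1-O(1/\ell))\log n$.*

*Proof.* By Eq. (3) and the range of $c$, we have $\gamma(1-\gamma)=\Omega(1/\ell)$. Rewrite Eq. (5) as
$$H[\mathcal R]\ge(\gamma-6\ell^{-2})\log n+(1-\gamma)\bigl(H[\mathcal R]-\varphi\bigr).$$
Together with part (a), this gives $(\gamma-6\ell^{-2})\log n\le C_g\le\gamma\log n$. For a minimal generator it also gives
$$C_g-\varphi\le \frac{6\log n}{\ell^2(1-\gamma)} .$$
This proves (i).

The lower bound in (ii) is Eq. (5) divided by $\gamma$. For the upper bound, toss an independent coin with heads probability $\beta$. Let the mediator record the toss, together with $w$ on heads and $X$ on tails. Then $H[R]\le1+(1-\beta+\beta\gamma)\log n$ and $H[R\mid X,Y]\le1+\beta\gamma\log n$. ∎

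So in these minimal generators the three observable parts $\mathbf E$, $\chi$, and $\zeta$ are together negligible. The two ends of the range of $c$ give the extremes.

**Corollary 2.** *Now let $n$ be any sufficiently large integer.*

*(i) There is a reversible, mixing, first-order Markov chain on at most $n$ symbols all of whose minimal generators have*
$$\varphi\ge\log n-(\log n)^{25/26}.$$
*For this chain $G\ge\log n-(\log n)^{25/26}$, while $J=O\bigl((\log n)^{23/25}\bigr)$.*

*(ii) There is another such chain with $C_g=O\bigl((\log n)^{24/25}\bigr)$, all of whose gauge-free generators have state entropy at least $\log n-O\bigl((\log n)^{24/25}\bigr)$.*

*Proof.* Take $\ell=\lfloor(\tfrac1{16}\log n)^{1/25}\rfloor-1$. Since $16\ell^{25}\le\log q^N\le16(\ell+1)^{25}$, we have $q^N\le n$ and $\log q^N=(1-O(1/\ell))\log n$.

For (i), take $c=\lfloor\ell-23\log\ell\rfloor$, so that $\gamma=1-O(\ell^{-1}\log\ell)$. For (ii), take $c=1$, so that $\gamma\le1/\ell$. Apply Corollary 1 and part (b) of the Theorem. ∎

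By Eq. (1), the leading term $\log n$ cannot be improved in either statement.

## VI. Conclusion

We determined, to leading order, how much gauge information a minimal generator of an $n$-symbol Markov chain can be forced to hold. It is $\log n$, as much as the alphabet allows. The same is true of the gap $G-J$, and of the memory saved by permitting gauge information.

This bears on how hidden states are interpreted. Minimizing a predictor's entropy yields states that the past determines. Minimizing a generator's entropy can yield states about which an observer learns only a vanishing fraction of the information, even with the exact model and the entire output in hand.

Our alphabets are enormous, and the examples do not say how common gauge information is among small or typical processes. We also make no claim about the cost per copy when many independent copies are generated jointly. It would be interesting to know the smallest alphabet on which gauge information can be the majority of a minimal generator.

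---

# Supplementary Materials

Section I proves Lemma 1. Sections II and III establish the properties we need of the subspaces and the labels. Section IV shows that random combinations of a high-entropy label nearly fill large subspaces. Section V derives the Theorem.

We write $\langle f,g\rangle=\sum_a f(a)g(a)$ and $\|f\|=\sum_a|f(a)|$.

## I. From Mediators to Generators

*Proof of Lemma 1.* We may assume $H[\mathcal R]<\infty$. Fix $t\ge1$, and let $F=(X_{-t},\dots,X_{-1})$ and $F'=(X_0,\dots,X_{t-1})$. If the word $f$ ends in $x$ and the word $f'$ begins with $y$, the Markov property gives
$$\Pr(f,f')=P(x,y)\Pr(f\mid X=x)\Pr(f'\mid Y=y).$$

For every symbol $x$, draw a word $f_x$ from $\Pr(F\mid X=x)$. For every symbol $y$, draw $f'_y$ from $\Pr(F'\mid Y=y)$. Make all draws independently. For each outcome of the draws, define
$$\widetilde P(x,y,\rho)=\Pr(\rho)\,\frac{\Pr(f_x\mid\rho)}{\Pr(f_x\mid X=x)}\,\frac{\Pr(f'_y\mid\rho)}{\Pr(f'_y\mid Y=y)}.$$
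Since $F$ and $F'$ are independent given $\mathcal R$, this equals $P(x,y)\Pr(\rho\mid f_x,f'_y)$ when $P(x,y)>0$, and zero otherwise. So $\widetilde P$ is a probability law with marginal $P$. It has product form for each $\rho$, and so it defines a mediator $\widetilde R$.

Averaged over the draws, $\widetilde P$ is the true law of $(X,Y,\mathcal R)$. Concavity of entropy gives $\mathbb E\,H[\widetilde R]\le H[\mathcal R]$. The second expression for $\widetilde P$ gives
$$\mathbb E\,H[\widetilde R\mid X,Y]=H[\mathcal R\mid F,F'].$$
Averaging the hypothesis over the draws therefore yields
$$\gamma H[\mathcal R]+(1-\gamma)H[\mathcal R\mid F,F']\ge\kappa.$$
As $t\to\infty$, the conditional entropy decreases to $\varphi$. ∎

## II. Private Points

**Lemma 2.** *Let $j\ge1$. Every subspace $U\subset Z^j$ of dimension at least $jd$ contains a point that lies in $K_w$ for at most one $w\in\mathcal W^j$.*

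*Proof.* We first establish two facts about a single block.

*Fact 1: Each $K_W$ contains a point that lies in no other $K_{W'}$.*

Let $h=(1,2,\dots,2^{c-1})^{\mathsf T}$ and $a=W^{\mathsf T}h$, computed over the integers. The binary digits of $a$ determine $W$, and $a\cdot a=h^{\mathsf T}\Gamma h$.

Suppose $(a,Wa)\in K_{W'}$ with $W'\in\mathcal W$, and put $a'=W'^{\mathsf T}h$. The entries of $Wa$ and $W'a$ lie between $0$ and $d2^c<p$. So $W'a=Wa$ holds over the integers. Multiplying by $h^{\mathsf T}$ gives $a'\cdot a=a\cdot a$. Also $a'\cdot a'=h^{\mathsf T}\Gamma h=a\cdot a$. Hence $a'=a$ and $W'=W$.

*Fact 2: A subspace contained in $\bigcup_{W\in\mathcal W}K_W$ has dimension at most $d$, with equality only if it is one of the $K_W$.*

Such a subspace contains no $(0,b)$ with $b\neq0$, so it projects injectively to $\mathbb F^d$. If its dimension is $d$, it is the graph of a matrix $M$ over $\mathbb F$. For every $a$ there is then some $W\in\mathcal W$ with $Ma=Wa$.

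Taking $a$ to be each coordinate vector shows that $M$ has entries in $\{0,1\}$. For binary $a$, the equation $Ma=Wa$ therefore holds over the integers. Taking $a$ to be the all-ones vector shows that row $M_i$ has exactly $\Gamma_{ii}$ ones.

Now take $a=M_i^{\mathsf T}$. The corresponding $W$ has $W_i\cdot M_i=\Gamma_{ii}$. Both rows have $\Gamma_{ii}$ ones, so $W_i=M_i$. Hence $MM_i^{\mathsf T}=WW_i^{\mathsf T}$, which is column $i$ of $\Gamma$. This holds for every $i$, so $M\in\mathcal W$.

*Conclusion.* If some point of $U$ lies in no $K_w$, we are done. Otherwise Fact 2 applies to each of the $j$ block projections of $U$. Since $U$ lies in the product of these projections and has dimension at least $jd$, it equals some $K_w$. Choose the point from Fact 1 in each block. ∎

## III. Random Labels

For a list $L$ of $D$ vectors and $\theta\in\mathbb F^D$, let $L\theta$ be their linear combination with coefficients $\theta$. The *shadow* of a fixed or random list $L$ is the law of $L\theta$, where $\theta$ is independent of $L$ and uniform on $\mathbb F^D\setminus\{0\}$.

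Let $\sigma^j_x$ be the shadow of $L_x$ after projection to the first $j$ blocks. For a law $u$ on symbols, put $\sigma^j_u=\sum_xu(x)\sigma^j_x$.

**Lemma 3.** *There is a choice of labels with the following properties.*

*(i) For all $w,w'\in\mathcal W^N$, we have $|A_w|\ge n/\sqrt q$ and $A_w\cap A_{w'}\ne\emptyset$.*

*(ii) For $1\le j<N$,*
$$\sum_{x,y}P(x,y)\langle\sigma^j_x,\sigma^j_y\rangle\le8Np^{-jd}.$$

*(iii) Let $1\le j<N$ and $V=Z^j$. For every law $u$ on symbols with $\max u\le q^{-j-1}$, there is a random list $L\in V^D$ with*
$$H[L]\ge D\log|V|-2\log n$$
*whose shadow is within $4/q$ of $\sigma^j_u$ in the norm $\|\cdot\|$.*

*Proof.* (i) A symbol belongs to $A_w$ with probability
$$\tau=p^{-NcD}\ge p^{-d/2}\ge2/\sqrt q .$$
It belongs to $A_w\cap A_{w'}$ with probability at least $\tau^2$, since codimension is subadditive under intersection. There are $m^N\le n$ words. By the Chernoff and union bounds, (i) fails with probability at most
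$$ne^{-n/(4\sqrt q)}+n^2e^{-4n/q}=o(1).$$

(ii) Fix $w$ and condition on the set $A_w$. The labels of its members are independent and uniform on $K_w^D$. The first $j$ blocks of $K_w$ have $p^{jd}$ points. So for distinct $x,y\in A_w$, the conditional mean of $\langle\sigma^j_x,\sigma^j_y\rangle$ is $p^{-jd}$.

If $|A_w|\ge n/\sqrt q$, the diagonal pairs contribute at most $\sqrt q/n\le p^{-jd}$ to the average over $A_w\times A_w$. Thus the sum in (ii), with Eq. (4) restricted to words satisfying this size bound, has mean at most $2p^{-jd}$. By Markov's inequality, it exceeds $8Np^{-jd}$ for some $j$ with probability at most $1/4$. When (i) holds, no word has been omitted.

(iii) We use a union bound of the kind standard for samplers and extractors [13]. Let $\mathcal C$ be the compact convex set of shadows of random lists in $V^D$ whose point probabilities are at most $n^2|V|^{-D}$. All these lists satisfy the stated entropy bound.

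For $f:V\to[-1,1]$, put $\psi(f)=\max_{\sigma\in\mathcal C}\langle\sigma,f\rangle$. Call a fixed list *$f$-high* if its shadow $\sigma$ has $\langle\sigma,f\rangle>\psi(f)$. The $f$-high lists form less than an $n^{-2}$ fraction of $V^D$. Otherwise the uniform law on them would contradict the definition of $\psi(f)$.

The probability that at least $|V|$ symbols have $f$-high projected labels is therefore at most
$$\binom n{|V|}n^{-2|V|}\le n^{-|V|}.$$
There are $(2q+1)^{|V|}$ functions $f$ with values in $q^{-1}\mathbb Z\cap[-1,1]$. So, except with probability at most $N(2q+1)/n=o(1)$, fewer than $|V|$ symbols are $f$-high for every $j$ and every such $f$.

On this event the $f$-high symbols have $u$-mass at most $|V|q^{-j-1}=1/q$. Hence $\langle\sigma^j_u,f\rangle\le\psi(f)+2/q$. Rounding an arbitrary $f:V\to[-1,1]$ to the grid gives
$$\langle\sigma^j_u,f\rangle\le\psi(f)+4/q .$$
By the minimax theorem, $\sigma^j_u$ lies within $4/q$ of $\mathcal C$.

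The three failure probabilities sum to less than one. ∎

We fix such labels from now on.

## IV. Near-Subspaces

Set $k=\ell^6$. A *near-subspace* of $V$ is a pair $(U,U^*)$, where $U$ is a subspace of codimension at most $k$ and $U^*\subset U$ satisfies
$$|U\setminus U^*|\le\tfrac14p^{-k}|U|.$$

**Lemma 4.** *Let $1\le j<N$, and let $u$ be a law on symbols with $\max u\le q^{-j-1}$. There is a random near-subspace $(U,U^*)$ of $V=Z^j$ such that*
$$\sigma^j_u(a)\ge\frac1{16}\,\mathbb E\,\frac{\mathbf 1[a\in U^*]}{|U|}\qquad\text{for every }a\in V.$$

The proof uses two known ideas. The first is that conditioning on some samples makes further samples nearly independent [14, 15]. The second is that a law nearly fixed by self-convolution is nearly uniform on a subgroup; Ref. [16] gives an entropic version. We prove the forms we need.

*Proof.* Take $L$ from Lemma 3(iii). Let $\alpha$ be the law of $L\theta$ with $\theta$ uniform on all of $\mathbb F^D$. Then
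$$\|\alpha-\sigma^j_u\|\le2p^{-D}+4/q\le3p^{-D}.$$
So the set $B=\{a:\sigma^j_u(a)<\alpha(a)/2\}$ has $\alpha(B)\le6p^{-D}$.

*Step 1: Conditioning.* Put $r=2k$ and $T=\ell^{13}$, so that $2Tr=D/2$. Let $\Theta_1,\dots,\Theta_{2T}$ be uniform $D\times r$ matrices over $\mathbb F$, independent of each other and of $L$. Put $Q_t=L\Theta_t\in V^r$.

The combined $D\times(D/2)$ matrix $\Theta$ has full column rank except with probability at most $p^{-D/2}$. For each full-rank value, the map $L\mapsto L\Theta$ has fibers of size $|V|^{D/2}$. Its output then has entropy at least $\frac D2\log|V|-2\log n$. Since $p^{-D/2}\frac D2\log|V|\le1$,
$$H[Q_1,\dots,Q_{2T}]\ge H[Q_1,\dots,Q_{2T}\mid\Theta]\ge2Tr\log|V|-2\log n-1.$$

Define $\Delta_t=r\log|V|-H[Q_t\mid Q_{<t}]\ge0$. These numbers sum to at most $2\log n+1=O(\ell^{25})$. Exchangeability of the $Q_t$ gives
$$\Delta_{t+1}-\Delta_t=I[Q_t:Q_{t+1}\mid Q_{<t}]\ge0.$$
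It follows that $\Delta_{T+1}=O(\ell^{25}/T)=O(\ell^{12})$. Hence some $t\le T$ satisfies
$$\Delta_t=O(\ell^{12}),\qquad I[Q_t:Q_{t+1}\mid Q_{<t}]=O(1/\ell).$$

Fix this $t$ and let $S=Q_{<t}$. Given $S=s$, let $\mu_s$ be the law of $Q_t$, and let $\alpha_s$ be the law of $L\theta$ for a fresh uniform $\theta$. Then $\mathbb E\,\alpha_S=\alpha$. By three applications of Markov's inequality, with probability at least $1/2$ the value $s$ is *good*, meaning that
$$I[Q_t:Q_{t+1}\mid S=s]=O(1/\ell),\qquad H[\mu_s]\ge r\log|V|-O(\ell^{12}),\qquad\alpha_s(B)\le36p^{-D}. \tag{S1}$$

Fix a good $s$ and write $\mu=\mu_s$. Given $s$, each of $Q_t$, $Q_{t+1}$, and $Q_t+Q_{t+1}=L(\Theta_t+\Theta_{t+1})$ has law $\mu$. Pinsker's inequality and Eq. (S1) therefore give
$$\|\mu*\mu-\mu\|\le0.01. \tag{S2}$$

*Step 2: Finding the subspace.* The characters of $V^r$ are indexed by tuples $\xi=(\xi_1,\dots,\xi_r)$ of linear functionals on $V$. Say that a functional *kills* $L$ if it vanishes on all $D$ vectors of $L$. Averaging over $\Theta_t$ shows that the Fourier coefficients of $\mu$ are
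$$\hat\mu(\xi)=\Pr(\xi_1,\dots,\xi_r\text{ all kill }L\mid S=s).$$
By Eq. (S2), each is at most $0.02$ or at least $0.98$.

Let $\Xi$ be the set of functionals that kill $L$ with conditional probability above $1/2$, and hence at least $0.98$. A union bound shows that $\Xi$ is closed under linear combinations.

Moreover, $\hat\mu(\xi)>1/2$ exactly when every $\xi_i$ lies in $\Xi$. One direction is immediate. For the other, insert the $\xi_i$ one at a time into the zero tuple. After each insertion the coefficient is at least $0.96$, and hence at least $0.98$.

Let $U$ be the common kernel of $\Xi$, and let $\omega$ be uniform on $U^r$. We have shown that $\hat\omega=\mathbf 1[\hat\mu>1/2]$. For $y\in[0,1]\setminus\{1/2\}$, the binomial series for $(1-4(y-y^2))^{-1/2}=|2y-1|^{-1}$ gives
$$\mathbf 1[y>1/2]-y=\bigl(y-\tfrac12\bigr)\sum_{i\ge1}\binom{2i}i(y-y^2)^i.$$
Let $\delta_0$ be the point mass at zero. Comparing Fourier coefficients,
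$$\omega-\mu=\bigl(\mu-\tfrac12\delta_0\bigr)*\sum_{i\ge1}\binom{2i}i(\mu-\mu*\mu)^{*i}.$$
The norm is submultiplicative under convolution, so
$$\|\omega-\mu\|\le\tfrac32\sum_{i\ge1}0.04^i=\tfrac1{16}. \tag{S3}$$

In particular $\mu(U^r)\ge1/2$, which implies
$$H[\mu]\le1+r\log|V|-\tfrac r2\,\operatorname{codim}(U)\log p.$$
Comparing with Eq. (S1) gives $\operatorname{codim}U=O(\ell^5)\le k$.

*Step 3: Reaching small sets.* Let $C\subset U$ have density $\eta=|C|/|U|\ge p^{-k}/8$. We claim that
$$\alpha_s(C)>\eta/4. \tag{S4}$$

For $Q\in V^r$, let $g(Q)$ be the fraction of nonzero $\lambda\in\mathbb F^r$ with $Q\lambda\in C$. Each $\Theta_t\lambda$ is uniform on $\mathbb F^D$, so the mean of $g$ under $\mu$ is $\alpha_s(C)$.

Under $\omega$, each $Q\lambda$ is uniform on $U$, and nonproportional values of $\lambda$ give independent points. So $g$ has mean $\eta$ and variance at most $\eta(p-1)/(p^r-1)\le\eta p^{1-r}$. By Chebyshev's inequality,
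$$\omega(g<\eta/2)\le4p^{1-r}/\eta\le32p^{1-k}\le\tfrac1{16}.$$
Equation (S3) now gives $\mu(g\ge\eta/2)\ge7/8$. This proves Eq. (S4).

*Step 4: Trimming.* Consider the two sets
$$\{a\in U:\alpha_s(a)<1/(4|U|)\}\qquad\text{and}\qquad U\cap B.$$
By Eq. (S4), each has density below $p^{-k}/8$ in $U$. For the second set we use $\alpha_s(B)\le36p^{-D}<p^{-k}/32$. Removing both from $U$ leaves a near-subspace, which we denote $(U_s,U_s^*)$.

For every $a\in V$,
$$\sigma^j_u(a)\ge\tfrac12\alpha(a)\mathbf 1[a\notin B]\ge\frac18\sum_{s\text{ good}}\Pr(s)\frac{\mathbf 1[a\in U_s^*]}{|U_s|}.$$
Draw $s$ conditioned on being good, an event of probability at least $1/2$. This gives the required random near-subspace. ∎

## V. The Memory–Gauge Trade-off: Derivation

We first show that a well-spread product law either covers an improbable pair or has too many collisions.

**Lemma 5.** *Let $1\le j<N$, and let $u,v$ be laws on symbols with $\max u,\max v\le q^{-j-1}$. At least one of the following holds.*

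*(A) There are $x\in\operatorname{supp}u$ and $y\in\operatorname{supp}v$ with $P(x,y)\le q^{1-\gamma j}/n^2$.*

*(B) $\langle\sigma^j_u,\sigma^j_v\rangle\ge p^{1-jd}/512$.*

*Proof.* Take independent random near-subspaces $(U_1,U_1^*)$ and $(U_2,U_2^*)$ for $u$ and $v$ from Lemma 4. The codimension bounds give
$$|U_1\cap U_2|\ge p^{-k}\max(|U_1|,|U_2|).$$
Each $z\in U_1+U_2$ has exactly $|U_1\cap U_2|$ representations $z=a-b$ with $a\in U_1$ and $b\in U_2$. At most a quarter of them have $a\notin U_1^*$, and at most a quarter have $b\notin U_2^*$. So at least half lie in $U_1^*\times U_2^*$.

Suppose that $\dim(U_1+U_2)\ge jd$ for some outcome of positive probability. Choose $z\in U_1+U_2$ by Lemma 2, and write $z=a-b$ with $a\in U_1^*$ and $b\in U_2^*$. By Lemma 4, $\sigma^j_u(a)>0$ and $\sigma^j_v(b)>0$. So $a$ lies in the span of the projected label of some $x\in\operatorname{supp}u$, and $b$ lies in that of some $y\in\operatorname{supp}v$.

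If $x,y\in A_w$, then $z$ lies in the product of the first $j$ blocks of $K_w$. By the choice of $z$, this determines the first $j$ letters of $w$. So at most $m^{N-j}$ words contribute to $P(x,y)$. By Lemma 3(i), each contributes at most $m^{-N}q/n^2$. Since $m=q^\gamma$, this is (A).

Otherwise $|U_1+U_2|\le p^{jd-1}$ for every outcome. The count of representations at $z=0$ gives $|U_1^*\cap U_2^*|\ge|U_1\cap U_2|/2$. Therefore
$$\langle\sigma^j_u,\sigma^j_v\rangle\ge\frac1{256}\,\mathbb E\,\frac{|U_1^*\cap U_2^*|}{|U_1||U_2|}\ge\frac1{512}\,\mathbb E\,\frac1{|U_1+U_2|}\ge\frac{p^{1-jd}}{512},$$
which is (B). ∎

*Proof of the Theorem.* By Lemma 3(i), any two sets $A_w$ meet. So the two-step transition probability between any two retained symbols is positive, and the chain is mixing.

The uniform word $w$ in Eq. (4) is a mediator with $m^N=n^\gamma$ values. This proves (a). It also satisfies
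$$I[w:X,Y]\le2\log n-2\log(n/\sqrt q)=\log q=\ell^{-2}\log n,$$
which proves (b).

For (c), let $R$ be any finite-entropy mediator. Write $\pi_\rho=\Pr(R=\rho)$, and let $u_\rho$ and $v_\rho$ be the conditional laws of $X$ and $Y$. Define the random *levels*
$$i=\lfloor\log_q(1/u_R(X))\rfloor,\qquad i'=\lfloor\log_q(1/v_R(Y))\rfloor.$$
A *cell* is a value of $(R,i,i')$ of positive probability. Given a cell, $X$ and $Y$ remain independent. Their laws $u$ and $v$ are the normalized restrictions of $u_\rho$ and $v_\rho$ to the two levels. We set aside two kinds of cell.

*Light cells.* Call a level of $u_\rho$ or $v_\rho$ *light* if it exceeds $N$ or has mass below $1/q$ under that law. The levels above $N$ have total mass at most $nq^{-N-1}=1/q$. So the cells containing a light level have total probability at most $2(N+2)/q$.

*Crowded cells.* For any other cell, put $j=\min(i,i')-2<N$. Its conditional laws satisfy $\max u,\max v\le q^{-j-1}$. Call the cell *crowded* if $j\ge1$ and alternative (B) holds.

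For each fixed $j$, bilinearity shows that the average of $\langle\sigma^j_u,\sigma^j_v\rangle$ over all cells is the sum bounded in Lemma 3(ii). All terms are nonnegative. So the crowded cells with that value of $j$ have probability at most $4096N/p$.

Light and crowded cells together therefore have probability
$$\varepsilon\le\frac{2(N+2)}q+\frac{4096N^2}p\le\frac1{2N}.$$

*Remaining cells.* Each remaining cell contains a pair $(x,y)$ with $P(x,y)\le q^{1-\gamma j}/n^2$. For $j\ge1$ this is alternative (A). For $j\le0$ it holds because every pair has $P(x,y)\le q/n^2$.

At this pair, $u_\rho(x)>q^{-i-1}$ and $v_\rho(y)>q^{-i'-1}$. Equation (6) and $n=q^N$ give
$$\log_q\frac1{\pi_\rho}\ \ge\ 2N-i-i'+\gamma j-3\ \ge\ (2N-i-i')+\gamma\min(i,i')-5.$$
Since $i,i'\le N$, we have $\min(i,i')\ge N-(2N-i-i')$. Hence
$$\log_q\frac1{\pi_\rho}\ \ge\ \gamma N+(1-\gamma)(2N-i-i')-5. \tag{S5}$$

*Averaging.* On a light or crowded cell, the left side of Eq. (S5) is nonnegative and the right side is at most $2N$. So averaging over all cells loses at most $2N\varepsilon\le1$. Also,
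$$\mathbb E[i+i']\log q\le H[X\mid R]+H[Y\mid R]=H[X,Y\mid R],$$
and $2N\log q\ge H[X,Y]$. Multiplying the averaged inequality by $\log q$ gives
$$H[R]\ge\gamma\log n+(1-\gamma)\,I[R:X,Y]-6\log q.$$

Substitute $I[R:X,Y]=H[R]-H[R\mid X,Y]$ and $\log q=\ell^{-2}\log n$. The result is
$$\gamma H[R]+(1-\gamma)H[R\mid X,Y]\ge(\gamma-6\ell^{-2})\log n.$$
Lemma 1 carries this inequality from mediators to all generators, which proves (c). ∎
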